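\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Basis pursuit with unknown errors: log-free guarantees for subsampled random convolutions and masked orthonormal systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basis pursuit needs no estimate of the noise. For structured measurements, however, the available bounds amplify an unknown error by a logarithmic factor that is absent for Gaussian matrices. We remove this factor for a standard class of fast matrices. Convolve a signal in $\C^N$ with a Gaussian or random-phase filter, and keep $m$ outputs drawn at random without replacement, where $Cs\log(eN/s)\le m\le N/\log^{10}N$. With high probability, basis pursuit then recovers every signal $x$ under every error $n$ with Euclidean accuracy $C(\sigma_s(x)_1/\sqrt s+\|n\|_2)$. This number of measurements has optimal order. For Gaussian filters, that order was to our knowledge available only for $s\lesssim\sqrt{N/\log N}$, even with a known noise level. We also obtain $\ell^2$ instance optimality in probability. The results extend to every bounded orthonormal system preceded by a random mask, provided that the sampled rows are well conditioned and the sparsity basis has small entries. Without the mask, the estimate can fail. The main tool is a central limit theorem that holds simultaneously over a large family of randomly signed expansions.
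\end{abstract}

\section{Introduction}

Let a compressible signal $x\in\C^N$ be observed through $m\ll N$ inaccurate measurements
\begin{equation}\label{eq:meas}
y=Ax+n .
\end{equation}
The vector $n$ collects everything that the linear model misses, such as noise, discretization error and truncation error. It may depend on both $A$ and $x$, and its size is seldom known. We estimate $x$ by \emph{Quadratically Constrained Basis Pursuit} (QCBP),
\begin{equation}\label{eq:QCBP}
\hat x\in\arg\min_{z\in\C^N}\|z\|_1\quad\text{s.t.}\quad\|Az-y\|_2\le\eta .
\end{equation}
The parameter-free case $\eta=0$ is \emph{Basis Pursuit} (BP). When nothing guarantees that $\eta\ge\|n\|_2$, one looks for an estimate
\begin{equation}\label{eq:goal}
\|\hat x-x\|_2\lesssim\frac{\sigma_s(x)_1}{\sqrt s}+\eta+Q\max\{\|n\|_2-\eta,0\},
\end{equation}
where $\sigma_s(x)_p$ is the $\ell^p$ distance from $x$ to the $s$-sparse vectors. The ideal is a constant $Q$ with $m$ of order $s\log(eN/s)$, the smallest order that permits stable recovery \cite[Chapter 11]{FR}.

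Gaussian matrices attain this ideal \cite{Woj}, and so do Weibull matrices \cite{Fou}. The reason is the \emph{quotient property}. In suitable norms, this property is now known for a wide class of matrices with independent columns \cite{DPW,GKKMR}. Such matrices have no fast multiplication and model few acquisition devices.

For random sampling in a \emph{Bounded Orthonormal System} (BOS) with small distortion, Brugiapaglia, Adcock and Archibald \cite{BAA} obtained (\ref{eq:goal}) with a polylogarithmic $Q$. They left three issues open: this factor, a restriction $s\lesssim\sqrt N$, and a weak probability bound. The last two disappear when a bounded unitary matrix is subsampled without replacement, but the factor remains \cite{BA}. The square-root LASSO avoids it, at the price of a parameter that is tuned to $s$ \cite{ABB}.

We show that a random diagonal matrix, which we call a \emph{mask}, is enough to reach the Gaussian ideal. The basic example is the subsampled convolution
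\begin{equation}\label{eq:conv}
(Ax)_i=m^{-1/2}(g*x)_{\tau_i},\qquad i=1,\dots,m,
\end{equation}
which can be applied in $O(N\log N)$ operations. Here $*$ is cyclic convolution, the $\tau_i$ are drawn uniformly without replacement, and $g$ is a Gaussian vector or the random-phase filter of Romberg \cite{Rom}. We prove that if
\[
Cs\log(eN/s)\le m\le N/\log^{10}N,
\]
then with high probability (\ref{eq:goal}) holds with $Q=1$, simultaneously for all $x$, $n$ and $\eta$ (Theorem~\ref{thm:main} and Section~\ref{sec:app}). The mask is essential. For the Walsh system without a mask, and $\log N\le m\le N^{1/4}$, one needs $Q\gtrsim\sqrt{\log N}$ (Proposition~\ref{prop:walsh}).

The result has two components. The first is the quotient property of Gaussian order in the Euclidean norm, which holds even for a prescribed set of sampling locations (Theorem~\ref{thm:quot}). The second is the optimal number of measurements (Theorem~\ref{thm:width}). For filters with independent subgaussian entries, Krahmer, Mendelson and Rauhut \cite{KMR} need $m\gtrsim s\log^2s\log^2N$ with arbitrary locations. With random locations, Mendelson, Rauhut and Ward \cite{MRW} reach the order $s\log(eN/s)$ for $s\lesssim\sqrt{N/\log N}$, and lose logarithmic factors beyond this range. For Gaussian filters we extend the optimal range to $s\le N/\mathrm{polylog}(N)$.

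Both components follow from one statement about the values taken by a randomly signed expansion (Theorem~\ref{thm:clt}). A single net does not prove it when $m\gg\sqrt N$. The net has $e^{\Theta(m)}$ points, whereas some of the expansions involve only $N/m$ signs. We therefore reveal the signs one magnitude scale at a time. The closest earlier work is by Cherapanamjeri and Nelson \cite{CN}, to whom we owe the idea of treating magnitude scales separately. They proved uniform Gaussian approximation for a stack of independently randomized Hadamard transforms. We use a single mask, and the $\ell^\infty$ entropy of the coefficient set takes the place of stacking. For other Gaussian features of circulant constructions, see \cite{DMS}.

\section{Tools from compressed sensing}

We write $[N]=\{1,\dots,N\}$, $\odot$ for the entrywise product, and $e_j$ for the coordinate vectors. The letter $\gamma$ denotes a real standard normal variable, and
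\[
L=\log(N/m).
\]
Positive constants $c,C$ may change from line to line. They depend at most on the parameter $K$ below and on an arbitrary fixed exponent $b\ge1$. We assume throughout that $N$ exceeds such a constant.

\subsection{Robust width and quotient properties}

\begin{defn}\label{def:WQ}
Let $r\ge1$ be an integer. A matrix $A\in\C^{m\times N}$ has the \emph{robust width property} of order $r$ with constant $\alpha$ if
\begin{equation}\label{eq:W}
\|z\|_2\le\alpha\|Az\|_2+\frac{\|z\|_1}{4\sqrt r}\qquad\forall z\in\C^N .
\end{equation}
It has the \emph{quotient property} of order $r$ with constant $\beta$ if
\begin{equation}\label{eq:Q}
\|a\|_2\le\beta\sqrt r\,\|A^*a\|_\infty\qquad\forall a\in\C^m .
\end{equation}
\end{defn}

Condition (\ref{eq:W}) is a form of the $\ell^2$-robust null space property \cite{CM}. By duality, (\ref{eq:Q}) says that every $n\in\C^m$ equals $Au$ for some $u$ with $\|u\|_1\le\beta\sqrt r\|n\|_2$ \cite[Chapter 11]{FR}.

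\subsection{Masked bounded orthonormal systems}

A BOS with constant $K\ge1$ is a family $\phi_1,\dots,\phi_N$ of complex functions that are orthonormal on a probability space $(\mathcal D,\nu)$ and satisfy $|\phi_k|\le K$. Its sampling matrix is
\[
B_{ik}=m^{-1/2}\phi_k(\tau_i),\qquad i\in[m],\ k\in[N].
\]
The points $\tau_i$ are independent with law $\nu$. If $\nu$ is uniform on a finite set, we also allow them to be drawn without replacement. As in \cite{BAA}, the conditioning of the rows is measured by the smallest singular value
\[
\varsigma(B)=s_{\min}\big(\sqrt{m/N}\,B^*\big).
\]
If $|\mathcal D|=N$ and we sample without replacement, then $\varsigma(B)=1$.

\begin{defn}[Masked sampling matrix]\label{def:mask}
Fix a partition of $[N]$ into \emph{cells} $J$ of one or two indices. A \emph{mask} is a random vector $\xi\in\C^N$ such that the subvectors $\xi_J$ are independent, $\xi_J$ and $-\xi_J$ have the same law, and
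\[
\E|\xi_k|^2=1,\qquad \E\exp(|\xi_k|^2/K^2)\le2\qquad\forall k\in[N].
\]
Let $\xi$ be a mask independent of $B$, and let $V$ be a fixed unitary matrix with $|V_{kj}|\le\mu/\sqrt N$. The \emph{masked sampling matrix} is
\[
A=B\diag(\xi)V .
\]
\end{defn}

Cells of size two accommodate the conjugate symmetry of real filters. We use the representation
\begin{equation}\label{eq:signs}
\xi_J=\epsilon_J\zeta_J ,
\end{equation}
valid in law, where $\zeta$ is a copy of $\xi$ and the $\epsilon_J$ are independent uniform signs, independent of $\zeta$. Our results require the undersampling condition
\begin{equation}\label{eq:gap}
N/m\ge\mu^{14}\log^{10}N .
\end{equation}

\subsection{Probabilistic estimates}

Besides the inequalities of Bernstein and Khintchine, symmetrization, contraction and bounded differences \cite{BLM,LT}, we need four standard facts.

\begin{itemize}
\item[(P1)] \emph{Concentration on the cube} \cite[Chapter 5]{BLM}. Let $Y$ be a real function of independent signs, and let $Y^{(J)}$ be its value after the sign $\epsilon_J$ is reversed. If $\sum_J(Y-Y^{(J)})_+^2\le\sigma^2$ everywhere, then $\PP(Y>\E Y+t)\le\exp(-ct^2/\sigma^2)$ with $c$ absolute. A convex $\Lambda$-Lipschitz function satisfies the hypothesis with $\sigma=2\Lambda$.

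\item[(P2)] \emph{Lindeberg's estimate.} If $|\Gamma'''|\le1$ and the $h_J$ are real, then
\[
\Big|\E\,\Gamma\Big(\sum_J\epsilon_Jh_J\Big)-\E\,\Gamma(\gamma\|h\|_2)\Big|\le\frac12\sum_J|h_J|^3 .
\]
This follows from Taylor's formula on replacing the signs by normal variables one at a time.

\item[(P3)] \emph{Dual Sudakov inequality} \cite[Section 3.3]{LT}. Let $g$ be a standard Gaussian vector in a Euclidean space that carries a second norm $\|\cdot\|$. The Euclidean unit ball is covered by at most $\exp(C(\E\|g\|)^2/t^2)$ balls of radius $t$ for $\|\cdot\|$.

\item[(P4)] \emph{Hoeffding's comparison} \cite{Hoe,GN}. The expectation of a convex function of the sum of $m$ vectors sampled from a finite population is no larger without replacement than with replacement.
\end{itemize}

\section{Robustness analysis}

We begin with the deterministic step, which follows \cite{Woj,BA}.

\begin{prop}[Error estimate based on width and quotient]\label{prop:det}
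Let $A$ satisfy (\ref{eq:W}) and (\ref{eq:Q}). For all $x$, $n$ and $\eta\ge0$, problem (\ref{eq:QCBP}) is feasible, and every minimizer satisfies
\[
\|\hat x-x\|_2\le\frac{\sigma_r(x)_1}{\sqrt r}+4\alpha\eta+\Big(2\alpha+\frac\beta2\Big)\max\{\|n\|_2-\eta,0\}.
\]
\end{prop}

\begin{IEEEproof}
Put $\rho=\max\{\|n\|_2-\eta,0\}$ and write $n=n'+n''$ with $\|n'\|_2=\rho$ and $\|n''\|_2\le\eta$. Choose $u$ with $Au=n'$ and $\|u\|_1\le\beta\sqrt r\rho$. Then $x+u$ is feasible, so $\|\hat x\|_1\le\|x\|_1+\|u\|_1$.

Let $h=\hat x-x$, and let $S$ index the $r$ largest entries of $x$. The triangle inequality gives $\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma_r(x)_1+\|u\|_1$, whence
\[
\|h\|_1\le2\sqrt r\|h\|_2+2\sigma_r(x)_1+\beta\sqrt r\rho .
\]
Insert this and $\|Ah\|_2\le2\eta+\rho$ in (\ref{eq:W}), and rearrange.
\end{IEEEproof}

\subsection{Value distribution of masked expansions}

Call a set $T\subset\C^N$ \emph{$\kappa$-diffuse} if $\|w\|_\infty^2\le\kappa$ on $T$ and, for every $t>0$, $T$ is covered by at most $\exp(\kappa/t^2)$ balls of $\ell^\infty$ radius $t$. The centers are arbitrary, so subsets of $T$ inherit the property. We need two examples.

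\begin{lem}\label{lem:ex}
\begin{itemize}
\item[(a)] If $|V_{kj}|\le\mu/\sqrt N$, then $\{Vz:\|z\|_1\le R\}$ is $\kappa$-diffuse with $\kappa=C\mu^2R^2N^{-1}\log^2N$.
\item[(b)] If $\|w\|_\infty\le\rho\|w\|_2$ on a subspace $E\subset\C^N$, then the Euclidean unit ball of $E$ is $\kappa$-diffuse with $\kappa=C\rho^2\log N$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
(a) We use Maurey's empirical method. Put $\rho=\mu R/\sqrt N$. Then $\|Vz\|_\infty\le\rho$, so one ball suffices for $t\ge\rho$. The vector $z$ is a convex combination of $0$ and the points $\pm\sqrt2Re_j$, $\pm\mathrm i\sqrt2Re_j$. Average $P$ independent draws from this combination. By Hoeffding's inequality and a union bound over the coordinates, some outcome $z'$ satisfies $\|V(z-z')\|_\infty\le C\rho\sqrt{\log N/P}$. There are at most $(4N+1)^P$ outcomes. For $t<\rho$, take $P$ of order $\rho^2t^{-2}\log N$.

(b) The real and imaginary parts of each coordinate of a standard Gaussian vector $g$ in $E$ have variance at most $\rho^2$. Hence $\E\|g\|_\infty\le C\rho\sqrt{\log N}$, and (P3) applies.
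\end{IEEEproof}

The next lemma splits a vector by magnitude, in such a way that its large entries have a short description.

\begin{lem}[Decomposition into scales]\label{lem:scales}
Let $T$ be $\kappa$-diffuse with $\kappa\le1$, let $\|w\|_2\le2$ on $T$, and let $1/N\le\delta\le1/8$. Put $\ell=\lceil3\log N\rceil$ and $t_l=2^{-l}\sqrt\kappa$. To each $w\in T$ one can assign vectors $w^1,\dots,w^\ell$, supported on disjoint unions of cells, such that:
\begin{itemize}
\item[(i)] $\|w^l\|_\infty\le3t_l$;
\item[(ii)] $\tilde w=\sum_lw^l$ satisfies $\|w-\tilde w\|_2\le8\delta$, and hence $\|\tilde w\|_2\le3$;
\item[(iii)] as $w$ ranges over $T$, the tuple $(w^1,\dots,w^l)$ takes at most $\exp(2\cdot4^l/\delta^2)$ values.
\end{itemize}
\end{lem}

\begin{IEEEproof}
For each $l$, choose a map $\pi_l$ on $T$ with at most $\exp(4^l/\delta^2)$ values and with $\|\pi_lw-w\|_\infty\le\delta t_l$. Assign a cell $J$ to the first $l\in[\ell]$, if there is one, such that $\|(\pi_lw)_J\|_\infty>t_l$. Let $w^l$ equal $\pi_lw$ on the cells assigned to $l$, and vanish elsewhere. The tuple $(w^1,\dots,w^l)$ is determined by $\pi_1w,\dots,\pi_lw$, which proves (iii).

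If $J$ is assigned to $l$, then
\[
t_l/2\le\|w_J\|_\infty\le2(1+\delta)t_l .
\]
For $l=1$ the upper bound holds because $\|w\|_\infty\le\sqrt\kappa$, and for $l>1$ it holds because $J$ was not assigned earlier. This gives (i), as well as $\|w_J-w_J^l\|_2\le2\sqrt2\,\delta\|w_J\|_2$. On an unassigned cell, $\|w_J\|_\infty\le2t_\ell\le2\delta/\sqrt N$. Therefore $\|w-\tilde w\|_2\le4\sqrt2\,\delta+2\delta\le8\delta$.
\end{IEEEproof}

Let $\chi_1,\dots,\chi_N$ be a BOS with constant $M\ge1$ for a probability measure $\nu$. We track the dependence on $M$ explicitly. For $w\in\C^N$, define the real functions
\[
h_{w,J}=\re\sum_{k\in J}w_k\chi_k,\qquad f_w=\sum_J\epsilon_Jh_{w,J},\qquad v_w=\sum_Jh_{w,J}^2 .
\]
By orthonormality, for every choice of signs,
\begin{equation}\label{eq:L2}
\int h_{w,J}^2\,d\nu\le\|w_J\|_2^2,\qquad\int v_w\,d\nu\le\|w\|_2^2,\qquad\int f_w^2\,d\nu\le\|w\|_2^2 .
\end{equation}

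\begin{thm}[Uniform central limit theorem]\label{thm:clt}
Let $T$ be a fixed $\kappa$-diffuse set with $\kappa\ge1/N$ and $\|w\|_2\le2$ on $T$. Let $F:\mathbb R\to\mathbb R$ satisfy $|F'|,|F''|,|F'''|\le1$. With probability at least $1-\exp(-\log^2N)$ over the signs,
\[
\sup_{w\in T}\Big|\int F(f_w)\,d\nu-\int\E_\gamma F(\gamma\sqrt{v_w})\,d\nu\Big|\le CM(\kappa\log^5N)^{1/4},
\]
where $C$ is an absolute constant.
\end{thm}

\begin{IEEEproof}
Put $\delta=C_1M(\kappa\log^5N)^{1/4}$, with $C_1$ a large absolute constant. By (\ref{eq:L2}), the left-hand side never exceeds $4$, so we may assume that $\delta\le1/8$. Apply Lemma~\ref{lem:scales} and put $u=\delta/\ell$.

We have $|\sqrt{v_w}-\sqrt{v_{\tilde w}}|\le\sqrt{v_{w-\tilde w}}$. Together with (\ref{eq:L2}), this shows that replacing $w$ by $\tilde w$ changes each of the two integrals by at most $8\delta$.

Write $f^l=f_{w^l}$ and $v^l=v_{w^l}$, and let $f^{<l}$ and $v^{>l}$ denote the corresponding partial sums. Define
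\[
G(x,v)=\E_\gamma F(x+\gamma\sqrt v),\qquad Z_l=\int G(f^{<l+1},v^{>l})\,d\nu\quad(0\le l\le\ell).
\]
The first three $x$-derivatives of $G$ are bounded by $1$, and $|\partial_vG|=|\partial_x^2G|/2\le1/2$. The two integrals for $\tilde w$ are $Z_\ell$ and $Z_0$. We bound each increment $Z_l-Z_{l-1}$.

\emph{Step 1: the variance of the finer scales.}
The function $v^{>l}$ depends on pieces that have not yet been described at level $l$, so we approximate it separately. Each $h_{w,J}$ is a combination of at most four of the functions $\re\chi_k$, $\im\chi_k$. Hence $v^{>l}$ is a linear combination of products of two such functions, with coefficients of total modulus at most $4\|\tilde w\|_2^2\le36$. There are at most $4N^2$ such products, and each is bounded by $M^2$.

Thus $v^{>l}$ lies in the convex hull of a fixed set of at most $8N^2+1$ functions bounded by $36M^2$. Some average of $P=\lceil(36M^2/u)^2\rceil$ of them is within $u$ of $v^{>l}$ in $L^2(\nu)$, as one sees by sampling. Taking positive parts gives a deterministic family $\mathcal V$ of nonnegative functions with
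\begin{equation}\label{eq:V}
\log|\mathcal V|\le CM^4\delta^{-2}\log^3N,
\end{equation}
such that every $v^{>l}$ is within $u$, in $L^1(\nu)$, of some $\bar v\in\mathcal V$.

\emph{Step 2: concentration at one scale.}
Fix $l$, a tuple $(w^1,\dots,w^l)$ and $\bar v\in\mathcal V$. Let $\E_l$ denote expectation over the signs of the cells on which $w^l$ is nonzero, with all other signs fixed. The function $f^{<l}$ depends only on the fixed signs. Put
\[
Y=\int G(f^{<l}+f^l,\bar v)\,d\nu,\qquad g=\partial_xG(f^{<l}+f^l,\bar v).
\]
Reverse one of the signs averaged by $\E_l$. By Taylor's formula and (\ref{eq:L2}),
\begin{align*}
|Y-Y^{(J)}|&\le2\Big|\int g\,h_{w^l,J}\,d\nu\Big|+2\int h_{w^l,J}^2\,d\nu\\
&\le2\|w_J^l\|_2\Big(\sum_{k\in J}\Big|\int g\chi_k\,d\nu\Big|^2\Big)^{1/2}+2\|w_J^l\|_2^2 .
\end{align*}
Since $|g|\le1$, Bessel's inequality gives
\[
\sum_J|Y-Y^{(J)}|^2\le8\max_J\|w_J^l\|_2^2\,\big(1+\|w^l\|_2^2\big)\le Ct_l^2 .
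\]
Applying (P1) to $Y$ and to $-Y$, we obtain
\[
\PP(|Y-\E_lY|>u)\le2\exp(-cu^2/t_l^2)\le2\exp\big(-cC_1^44^lM^4\delta^{-2}\log^3N\big).
\]
For $C_1$ large, the modulus of this exponent exceeds the sum of $2\cdot4^l/\delta^2$ and the bound (\ref{eq:V}) by at least $4^l\log^3N$. By a union bound, with the stated probability we have $|Y-\E_lY|\le u$ for all levels, all tuples and all $\bar v\in\mathcal V$.

\emph{Step 3: summation.}
Work on this event. We have $|h_{w^l,J}|\le6Mt_l$ and $\E_\gamma G(x+\gamma\sqrt v,v')=G(x,v+v')$. Applying (P2) at each point and integrating gives
\[
\Big|\E_lY-\int G(f^{<l},v^l+\bar v)\,d\nu\Big|\le3Mt_l\|w^l\|_2^2 .
\]
Choose $\bar v$ within $u$ of $v^{>l}$. Replacing $v^{>l}$ by $\bar v$ changes each of $Z_l$ and $Z_{l-1}$ by at most $u/2$. Hence
\[
|Z_l-Z_{l-1}|\le2u+3Mt_l\|w^l\|_2^2 .
\]
Summing over $l$ gives $|Z_\ell-Z_0|\le2\delta+27M\sqrt\kappa\le C\delta$.
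\end{IEEEproof}

To pass from signs to general masks, we check that a mask nearly preserves norms on a diffuse set.

\begin{lem}\label{lem:norms}
Let $\zeta$ be a mask, and let $T$ be a fixed $\kappa$-diffuse set of unit vectors with $\kappa\le\log^{-5}N$. With probability at least $1-\exp(-c\log^2N)$,
\begin{equation}\label{eq:norms}
\|\zeta\|_\infty\le\log N\qquad\text{and}\qquad\tfrac12\le\|\zeta\odot w\|_2\le2\quad\forall w\in T .
\end{equation}
\end{lem}

\begin{IEEEproof}
The first bound follows from $\PP(|\zeta_k|>\log N)\le2\exp(-K^{-2}\log^2N)$.

For the second, apply Lemma~\ref{lem:scales} with $\delta=1/(100\log N)$, and fix a piece $w^l$. The variables $\sum_{k\in J}(|\zeta_k|^2-1)|w_k^l|^2$ are independent and centered, with subexponential norms at most $C\|w_J^l\|_2^2$. Bernstein's inequality gives
\[
\PP\Big(\big|\|\zeta\odot w^l\|_2^2-\|w^l\|_2^2\big|>\frac1{10\ell}\Big)\le2\exp\Big(-\frac c{\ell^2t_l^2}\Big)\le2\exp(-c4^l\log^3N).
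\]
There are at most $\exp(C4^l\log^2N)$ pieces at level $l$. So, with the required probability, $|\|\zeta\odot\tilde w\|_2^2-\|\tilde w\|_2^2|\le1/10$ for all $w\in T$. Both $\|w-\tilde w\|_2$ and $\|\zeta\odot(w-\tilde w)\|_2$ are at most $0.08$, and (\ref{eq:norms}) follows.
\end{IEEEproof}

\begin{cor}[Uniform tail estimate]\label{cor:tail}
Let $\xi$ be a mask and let $\theta\ge0$. Let $T=\mathrm iT$ be a fixed $\kappa$-diffuse set of unit vectors, with $1/N\le\kappa\le\log^{-5}N$. With probability at least $1-\exp(-c\log^2N)$, every $w\in T$ satisfies
\begin{equation}\label{eq:tail}
\nu\Big\{\Big|\sum_k\xi_kw_k\chi_k\Big|\ge\theta\Big\}\ge\frac{\PP(\gamma\ge4\theta+4)}{128M^2}-CM(\kappa\log^7N)^{1/4}.
\end{equation}
\end{cor}

\begin{IEEEproof}
Use (\ref{eq:signs}), and condition on a vector $\zeta$ that satisfies (\ref{eq:norms}). The set $T'=\zeta\odot T$ is $\kappa\log^2N$-diffuse. For $w'\in T'$,
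\[
\int(v_{w'}+v_{\mathrm iw'})\,d\nu=\|w'\|_2^2\ge\tfrac14 .
\]
Multiplication by $\mathrm i$ does not change the left-hand side of (\ref{eq:tail}), so we may assume that $\int v_{w'}\,d\nu\ge1/8$. Since $v_{w'}\le2M^2\|w'\|_2^2\le8M^2$, it follows that
\[
\nu\{v_{w'}\ge1/16\}\ge\frac1{128M^2}.
\]

Fix a smooth function $F_0$ with $1_{[1,\infty)}\le F_0\le1_{[0,\infty)}$. Wherever $v_{w'}\ge1/16$, we have $\E_\gamma F_0(\gamma\sqrt{v_{w'}}-\theta)\ge\PP(\gamma\ge4\theta+4)$. The left-hand side of (\ref{eq:tail}) is at least $\int F_0(f_{w'}-\theta)\,d\nu$. It remains to apply Theorem~\ref{thm:clt} to $T'$ and to a constant multiple of $F_0(\cdot-\theta)$.
\end{IEEEproof}

\subsection{Quotient and width estimates}

We apply Corollary~\ref{cor:tail} twice: to $A^*$ with $\theta$ of order $\sqrt L$, and to $A$ with $\theta=1$. The first application needs no randomness in the sampling.

\begin{thm}[Quotient property]\label{thm:quot}
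Let $B\in\C^{m\times N}$ be any fixed matrix with $\max_k\|Be_k\|_2\le K$ and $\varsigma(B)\ge1/K$. Let $\xi$ and $V$ be as in Definition~\ref{def:mask}, and assume (\ref{eq:gap}). With probability at least $1-\exp(-c\log^2N)$, the matrix $A=B\diag(\xi)V$ satisfies
\[
\|A^*a\|_\infty\ge\frac1{20K}\sqrt{\frac Lm}\,\|a\|_2\qquad\forall a\in\C^m .
\]
\end{thm}

\begin{IEEEproof}
We have
\[
\|B^*a\|_\infty\le K\|a\|_2,\qquad\|B^*a\|_2\ge K^{-1}\sqrt{N/m}\,\|a\|_2 .
\]
By Lemma~\ref{lem:ex}(b), the unit sphere $T$ of the range of $B^*$ is $\kappa$-diffuse with $\kappa=C(m/N)\log N$. By (\ref{eq:gap}), this is at most $\log^{-5}N$. The functions $\chi_k(j)=\sqrt N\,\overline{V_{kj}}$ form a BOS with constant $\mu$ for the uniform measure on $[N]$.

Apply Corollary~\ref{cor:tail} to this system, with the mask $\bar\xi$ and $\theta=\sqrt L/20$. The right-hand side of (\ref{eq:tail}) is positive as soon as
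\begin{equation}\label{eq:compare}
\PP(\gamma\ge\sqrt L/5+4)>C\Big(\mu^{12}\,\frac mN\log^8N\Big)^{1/4}.
\end{equation}
Condition (\ref{eq:gap}) gives $\mu^{12}\log^8N\le(N/m)^{6/7}$, so the right-hand side of (\ref{eq:compare}) is at most $Ce^{-L/28}$. The left-hand side is at least $c\exp(-L/50-\sqrt L)$. Since $L\ge10\log\log N$ and $N$ is large, (\ref{eq:compare}) holds.

Consequently $\max_j|\sum_k\bar\xi_kw_k\chi_k(j)|\ge\theta$ for every $w\in T$. For $a\ne0$, take $w=B^*a/\|B^*a\|_2$. Then
\[
\|A^*a\|_\infty\ge\frac{\theta\,\|B^*a\|_2}{\sqrt N}\ge\frac{\theta\,\|a\|_2}{K\sqrt m}.
\]
\end{IEEEproof}

The second application supplies the hypothesis of Mendelson's small-ball method \cite{Men}, which we use in the manner of \cite{DLR}.

\begin{thm}[Robust width property]\label{thm:width}
There are constants $c_0,\alpha>0$, depending only on $K$ and $b$, with the following property. Let $A$ be a masked sampling matrix, assume (\ref{eq:gap}), and suppose that $r=\lfloor c_0m/L\rfloor\ge1$. Then (\ref{eq:W}) holds with probability at least $1-e^{-cm}-N^{-b}/2$.
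\end{thm}

\begin{IEEEproof}
It suffices to prove that $\|Az\|_2\ge1/\alpha$ on the set
\[
\mathcal C=\{z\in\C^N:\|z\|_2=1,\ \|z\|_1\le4\sqrt r\}.
\]
Put $\psi_j=\sum_k\xi_kV_{kj}\phi_k$ and $\Psi_z=\sum_jz_j\psi_j$, so that $(Az)_i=m^{-1/2}\Psi_z(\tau_i)$. We may assume that $c_0\le1$, so that $r\le m$.

\emph{Step 1: small-ball estimate.}
By Lemma~\ref{lem:ex}(a), the set $T=V\mathcal C$ is $\kappa$-diffuse with $\kappa=C\mu^2(m/N)\log^2N$. Condition (\ref{eq:gap}) gives $\kappa\log^7N\le C/\log N$. Apply Corollary~\ref{cor:tail} with $\chi_k=\phi_k$ and $\theta=1$. There is a constant $p_0>0$, depending only on $K$, such that
\begin{equation}\label{eq:smallball}
\nu\{|\Psi_z|\ge1\}\ge p_0\qquad\forall z\in\mathcal C
\end{equation}
with probability at least $1-\exp(-c\log^2N)$.

\emph{Step 2: moments of the columns.}
We claim that, with probability at least $1-N^{-b}/4$,
\begin{equation}\label{eq:moments}
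\|\psi_j\|_{L^p(\nu)}\le C\sqrt p\qquad\text{for all }j\in[N]\text{ and all integers }2\le p\le\log N+2 .
\end{equation}
Use (\ref{eq:signs}) and condition on (\ref{eq:norms}) for the set $T$, which contains each $Ve_j$. Write $\psi_j=\sum_J\epsilon_Jg_J$, where $g_J=\sum_{k\in J}\zeta_kV_{kj}\phi_k$. Then $\sum_J|g_J|^2\le8K^2$ pointwise, and Khintchine's inequality gives $\E_\epsilon\|\psi_j\|_{L^p}\le C\sqrt p$.

For a real unit vector $(a_J)$, we have
\[
\Big\|\sum_Ja_Jg_J\Big\|_{L^\infty}\le3K,\qquad\Big\|\sum_Ja_Jg_J\Big\|_{L^2}\le\frac{\sqrt2\,\mu\log N}{\sqrt N}\le N^{-1/4},
\]
because $\mu\le N^{1/14}$. By interpolation, $\|\psi_j\|_{L^p}$ is a convex function of the signs with Lipschitz constant at most $3KN^{-1/(2p)}$. By (P1), it exceeds its mean by $\lambda\sqrt p$ with probability at most
\[
\exp(-c\lambda^2pN^{1/p})\le N^{-c\lambda^2}.
\]
A large constant $\lambda$ and a union bound over $j$ and $p$ prove the claim.

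\emph{Step 3: sampling.}
Fix a mask that satisfies (\ref{eq:smallball}) and (\ref{eq:moments}). Put $H_z=\min\{|\re\Psi_z|,1\}$ and
\[
Z=\sup_{z\in\mathcal C}\sum_{i=1}^m\Big(\int H_z\,d\nu-H_z(\tau_i)\Big).
\]
Suppose first that the $\tau_i$ are independent. Let $X_j=m^{-1/2}\sum_i\epsilon_i'\psi_j(\tau_i)$, where the $\epsilon_i'$ are new independent signs. By symmetrization and contraction,
\[
\E Z\le2\sqrt m\,\E\sup_{z\in\mathcal C}\Big|\sum_jz_jX_j\Big| .
\]

Let $q$ be the least even integer with $q\ge\log(N/r)$. The real and imaginary parts of $\epsilon_i'\psi_j(\tau_i)$ are symmetric. By (\ref{eq:moments}), their even moments up to order $q$ are at most those of $C\gamma$. Expanding the $q$th powers of their sums gives $(\E|X_j|^q)^{1/q}\le C\sqrt q$. Moreover, on $\mathcal C$,
\[
\|z\|_{q/(q-1)}\le\|z\|_1^{1-2/q}\|z\|_2^{2/q}\le4r^{1/2-1/q}.
\]
H\"older's inequality now yields
\[
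\E Z\le C\sqrt{mr}\,(N/r)^{1/q}\sqrt q\le C\sqrt{mr\log(eN/r)} .
\]
Since $r\log(eN/r)\le c_0(3+\log(1/c_0))m$, a small enough $c_0$ ensures that $\E Z\le p_0m/8$.

Changing one sample changes $Z$ by at most $1$. The bounded differences inequality therefore gives
\[
\E e^{\lambda Z}\le\exp(\lambda p_0m/8+\lambda^2m/8)\qquad\forall\lambda>0 .
\]
By (P4), the same bound holds without replacement, because $e^{\lambda Z}$ is a convex function of the counting vector of the sample. In both models, $Z\le p_0m/4$ with probability at least $1-e^{-cm}$.

Wherever $|\Psi_z|\ge1$, we have $H_z+H_{\mathrm iz}\ge1$. So for each $z\in\mathcal C$, one of $z$ and $\mathrm iz$, say $z$, satisfies $\int H_z\,d\nu\ge p_0/2$. Then
\[
\|Az\|_2\ge\frac1m\sum_{i=1}^m|\Psi_z(\tau_i)|\ge\frac1m\sum_{i=1}^mH_z(\tau_i)\ge\frac{p_0}4 .
\]
\end{IEEEproof}

\subsection{Recovery error estimate}

We can now state the main result.

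\begin{thm}[Robust recovery without logarithmic loss]\label{thm:main}
For all $K,b\ge1$ there are constants $c,C>0$ such that the following holds. Let $A=B\diag(\xi)V$ be a masked sampling matrix, let $s\in[N]$, and suppose that
\[
Cs\log(eN/s)\le m\le\frac N{\mu^{14}\log^{10}N}.
\]
Put $\varepsilon=e^{-cm}+N^{-b}+\PP(\varsigma(B)<1/K)$. With probability at least $1-\varepsilon$, for all $x\in\C^N$, $n\in\C^m$ and $\eta\ge0$, problem (\ref{eq:QCBP}) is feasible and every minimizer satisfies
\begin{equation}\label{eq:main}
\|\hat x-x\|_2\le C\Big(\frac{\sigma_s(x)_1}{\sqrt s}+\eta+\max\{\|n\|_2-\eta,0\}\Big).
\end{equation}
\end{thm}

\begin{IEEEproof}
For $C$ large, the hypothesis forces $N$ to be large. It also gives $s\le m$ and $m\ge CsL$, so that $s\le r=\lfloor c_0m/L\rfloor$. Theorem~\ref{thm:width} provides (\ref{eq:W}).

Conditionally on any $B$ with $\varsigma(B)\ge1/K$, Theorem~\ref{thm:quot} applies. Since $r\ge c_0m/(2L)$, it provides (\ref{eq:Q}) with $\beta=20K\sqrt{2/c_0}$, except with probability $N^{-b}/2$. Now use Proposition~\ref{prop:det} and the inequality $\sigma_r(x)_1/\sqrt r\le\sigma_s(x)_1/\sqrt s$.
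\end{IEEEproof}

Because the error is arbitrary, it can absorb the tail of the signal. As in \cite{Woj}, this yields $\ell^2$ instance optimality in probability in the sense of \cite{CDD}.

\begin{cor}[Instance optimality in probability]\label{cor:l2}
Under the hypotheses of Theorem~\ref{thm:main}, fix $x\in\C^N$ and $t\ge1$. With probability at least $1-\varepsilon-t^{-2}$, for every $n$, every BP minimizer satisfies
\[
\|\hat x-x\|_2\le C\big(t\,\sigma_s(x)_2+\|n\|_2\big).
\]
If $|\xi_k|=1$ for all $k$, this holds for $t=2$ with probability at least $1-\varepsilon-12K^4/m$.
\end{cor}

\begin{IEEEproof}
Let $x_s$ be a best $s$-term approximation of $x$, and put $z=x-x_s$. Apply (\ref{eq:main}) to the signal $x_s$ and the error $Az+n$. It remains to bound $\|Az\|_2$. Since $\E\|Az\|_2^2=\|z\|_2^2$, Markov's inequality gives the first claim.

Now let $|\xi_k|=1$ and condition on the mask. Then $\|Az\|_2^2$ has mean $\|z\|_2^2$ and variance at most $m^{-1}\int|\Psi_z|^4\,d\nu$, in both sampling models. By (\ref{eq:signs}), $\E|\Psi_z|^4\le3(2K^2\|z\|_2^2)^2$ at each point. Chebyshev's inequality gives the second claim.
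\end{IEEEproof}

Theorem~\ref{thm:main} does not extend to all unmasked systems. The example below uses indicators of subspaces, as do the lower bounds for the restricted isometry property in \cite{BLLMR}.

\begin{prop}[The mask cannot be omitted]\label{prop:walsh}
Let $N=2^d$, and let $B$ be the sampling matrix of the Walsh system $\phi_j(\tau)=(-1)^{j\cdot\tau}$ on $\mathbb F_2^d$ at $m$ independent uniform points, where $\log N\le m\le N^{1/4}$. Take $A=B$, $x=0$ and $n=e_1$. With probability at least $1-N^{-1/4}$, some BP minimizer satisfies $\|\hat x\|_2\ge\frac14\sqrt{\log N}$.
\end{prop}

\begin{IEEEproof}
The first measurement shows that every feasible vector has $\ell^1$ norm at least $\sqrt m$. Let $h=2^k$ be the least power of two with $h\ge8m/\log N$. For a subspace $H\subset\mathbb F_2^d$ with $h$ elements, put
\[
z_j=\sqrt m\,h^{-1}(-1)^{j\cdot\tau_1}1_H(j).
\]
Then $\|z\|_1=\sqrt m$, $\|z\|_2=\sqrt{m/h}\ge\frac14\sqrt{\log N}$, and $(Bz)_i=1_{H^\perp}(\tau_i+\tau_1)$. So $z$ is a minimizer if $\tau_i+\tau_1\notin H^\perp$ for all $i\ge2$. This event has probability $(1-1/h)^{m-1}\ge N^{-1/4}$.

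The events for two subspaces that meet only at $0$ are independent. The lines through the origin in $\mathbb F_h^{\lfloor d/k\rfloor}$ provide at least $N/h^2\ge\sqrt N$ subspaces of size $h$ that pairwise meet only at $0$. By Chebyshev's inequality, one of the events occurs with probability at least $1-N^{-1/4}$.
\end{IEEEproof}

Theorem~\ref{thm:main} has three further limitations. First, the sampling locations must be random in Theorem~\ref{thm:width}, although not in Theorem~\ref{thm:quot}. Second, filters whose entries are independent signs in the time domain are not covered.

Third, we need the gap (\ref{eq:gap}) between $m$ and $N$, whose exponents we have not optimized. Some gap is necessary in Theorem~\ref{thm:quot}. To see this, take (\ref{eq:conv}) with a complex Gaussian filter, let $R=N/m$ be an integer, and sample at the multiples of $R$. If $a$ is a normalized character of $\mathbb Z_m$, then $B^*a$ is the indicator of a residue class modulo $m$. The event that $|\xi_k|\le1/R$ on a given class has probability at least $(2R^2)^{-R}$. When $2\le R\le\log N/(3\log\log N)$, it occurs with high probability for one of the $m$ classes. For the corresponding $a$ we have $\|A^*a\|_\infty\le(mR)^{-1/2}$, which violates the conclusion of Theorem~\ref{thm:quot} once $R$ is large.

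\subsection{Applications}\label{sec:app}

\subsubsection{Subsampled random convolutions}
Index coordinates by $\mathbb Z_N$ and take
\[
\phi_k(\tau)=e^{2\pi\mathrm ik\tau/N},\qquad V_{kj}=N^{-1/2}e^{-2\pi\mathrm ikj/N}.
\]
Then $A$ is the matrix (\ref{eq:conv}), with $g_t=N^{-1/2}\sum_k\xi_ke^{2\pi\mathrm ikt/N}$. Definition~\ref{def:mask} holds with $K=2$ in each of the following cases:
\begin{itemize}
\item $g$ is a standard complex Gaussian vector, with singleton cells;
\item $g$ is a standard real Gaussian vector, with cells $\{k,-k\}$;
\item the $\xi_k$ are independent uniform phases or signs, with singleton cells;
\item $g$ is the real random-phase filter of \cite{Rom}, with cells $\{k,-k\}$.
\end{itemize}
Here $\mu=1$, and sampling without replacement gives $\varsigma(B)=1$. Hence (\ref{eq:main}) holds with probability at least $1-e^{-cm}-N^{-b}$ whenever $Cs\log(eN/s)\le m\le N/\log^{10}N$. If $A$, $x$ and $n$ are real, one may minimize over real vectors instead: replace $u$ by $\re u$ in the proof of Proposition~\ref{prop:det}.

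\subsubsection{Spread spectrum sampling and arbitrary sparsity bases}
In spread spectrum acquisition \cite{PVGW}, an image $Vx$ is randomly modulated before its Fourier transform is subsampled. With sampling without replacement, Theorem~\ref{thm:main} applies directly to Fourier, cosine and Walsh sparsity bases, for which $\mu\le\sqrt2$.

A second modulation covers any fixed orthonormal basis $W$, wavelets included. Let $U$ be the unitary Fourier matrix, let $\epsilon'$ be an independent vector of signs, and put $V=U\diag(\epsilon')W$. Thus the signal $Wx$ is multiplied by random signs and then measured as in (\ref{eq:conv}). Each entry of $V$ is a Rademacher sum whose squared coefficient moduli add up to $1/N$. By Hoeffding's inequality, $\mu\le C\sqrt{\log N}$ with probability at least $1-N^{-b}$. Conditioning on $\epsilon'$, we obtain (\ref{eq:main}) with probability at least $1-e^{-cm}-2N^{-b}$ whenever $Cs\log(eN/s)\le m\le N/\log^{18}N$.

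\subsubsection{Independent sampling off the grid}
Suppose that the $\tau_i$ are independent and that $\sum_k|\phi_k|^2\ge2N/K^2$ everywhere. This holds with $K=2$ for the exponentials $e^{2\pi\mathrm ik\tau}$ on $[0,1]$. The matrix $(m/N)BB^*$ has diagonal entries at least $2/K^2$, and each off-diagonal entry has second moment $1/N$. Markov's inequality for the Frobenius norm of the off-diagonal part gives
\[
\PP(\varsigma(B)<1/K)\le K^4m^2/N .
\]
Theorem~\ref{thm:main} therefore covers these masked systems when $m\ll\sqrt N$, which is the regime of \cite{BAA}. For a general BOS with independent samples, this restriction cannot be removed. On an $N$-point grid, a row is repeated with high probability once $m\gg\sqrt N$, and BP is then infeasible for some errors.

\end{document}
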